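# GLOBAL STRONG SOLUTIONS AND OPTIMAL CONTROL FOR A THREE-DIMENSIONAL BOUSSINESQ MODEL WITH VISCOUS HEATING, GROWING VISCOSITY AND NO-SLIP WALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an incompressible fluid heated by its own friction in a smooth bounded three-dimensional domain with insulated no-slip walls. The conductivity is constant. The viscosity satisfies $0\le\theta\nu'(\theta)\le\nu(\theta)/2$ and grows at least like $\theta^\beta$ for some $\beta>1/3$, which includes the hard-sphere law $\nu=\sqrt\theta$. We prove that there is a unique global strong solution for $H^2$ data of any size with positive temperature, when the force and a nonnegative heat source belong to $H^1(0,T;L^2)$. We deduce the existence of optimal heat sources and a minimum principle, with no smallness condition.

**Key words.** Boussinesq model, Navier–Stokes–Fourier system, viscous heating, global regularity, optimal control.

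**AMS subject classifications.** 35Q35, 76D03, 35B65, 49J20

## 1. Introduction

This work concerns the global regularity and the optimal heating of a viscous incompressible fluid whose viscosity increases with the temperature.

Informally, a flow that is about to become singular has large strain. Strain produces heat, and heat makes the fluid more viscous. We ask whether this feedback keeps every flow in a closed container regular.

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain, $0<T<\infty$ and $Q=(0,T)\times\Omega$. The equations are

$$
\begin{cases}
u_t-\operatorname{div}(\nu(\theta)\mathbb Su)+u\cdot\nabla u-\alpha\theta g+\nabla p=h,\qquad \operatorname{div}u=0,\\
\theta_t-k\Delta\theta+u\cdot\nabla\theta=\eta\,\big(\nu(\theta)\,\mathbb Su:\nabla u-\alpha\theta\,g\cdot u\big)+f\quad\text{in }Q,\\
u=0,\quad\partial_n\theta=0\quad\text{on }(0,T)\times\partial\Omega,\\
u(0)=u_0,\quad\theta(0)=\theta_0 .
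\end{cases}\tag{1.1}
$$

Here $u$ is the velocity, $p$ the pressure, $\theta>0$ the temperature and $g$ the gravitational field. The force $h$ and the heat source $f$ are given. The constants $k$, $\alpha$ and $\eta$ are the conductivity, the expansion coefficient and the dissipation number. We allow both the Newtonian law $\mathbb Su=\nabla u+\nabla u^{T}$ and the simplified law $\mathbb Su=\nabla u$. The terms multiplied by $\eta$ describe frictional and adiabatic heating, and they restore the conservation of energy; see Kagei, Růžička and Thäter [10] for models of this kind.

Boldrini, Fernández-Cara and Rojas-Medar [3] consider $\eta=0$, with bounded viscosity and prescribed wall temperature. They replace $f$ by $f+v$ and minimize

$$
\mathcal J(v)=\frac{\alpha_1}2\int_0^T\!\!\int_{\omega_u}|u-u_d|^2+\frac{\alpha_2}2\int_0^T\!\!\int_{\omega_\theta}|\theta-\theta_d|^2+\frac\mu2\int_Q|v|^2 .\tag{1.2}
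$$

Their analysis needs strong solutions, so either the data and the controls or the final time must be small.

Our first objective is to remove this obstacle when $\eta>0$ and

$$
0\le\theta\nu'(\theta)\le\tfrac12\nu(\theta),\qquad \nu(\theta)\ge\nu_0\theta^\beta\ \text{ for }\theta\ge1,\qquad\beta>\tfrac13 .\tag{1.3}
$$

Theorem 4.1 gives a unique strong solution of (1.1) on any time interval. It applies to all compatible $H^2$ data with $\theta_0>0$ and all $h,f\in H^1(0,T;L^2)$ with $f\ge0$. The positive constants $k$, $\eta$ and $\nu_0$ are arbitrary. Our second objective is to solve the control problem for this model, with admissible controls of any size that keep $f+v\ge0$ (Theorem 5.1).

The proof has three parts.

1. Without convection and external fields, the system is monotone in the variables $(u,\sqrt\theta)$. We show that its velocity is bounded in $L^2(0,1;L^\infty)$ in terms of the energy and the minimum temperature alone. Only tangential derivatives are needed, so the pressure does not enter these estimates.
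2. For the full system, the temperature equation gives a subcritical Morrey bound for the velocity. On short time intervals, this allows us to replace the advection of heat by a small relative error in the viscosity.
3. We compare the full system with the monotone one on a decreasing sequence of time scales. This shows that dissipation cannot concentrate in time, and regularity follows.

We now comment on earlier work. For $\eta=0$, weak solutions and local strong solutions were constructed by Lorca and Boldrini [13]. With viscous heating, a local theory is due to Amann [2]. Global weak solutions with slip conditions were obtained by Bulíček, Feireisl and Málek [4]. Bulíček, Lewandowski and Málek [6] constructed suitable weak solutions for growing viscosities and formulated a regularity conjecture. Bulíček, Kaplický and Málek [5] proved an $L^2$ maximal regularity result for the system without convection.

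The closest work is that of Tarfulea [16], who also exploits the viscosity created by friction and uses the variable $\sqrt\theta$. He works on the torus, with viscosity and conductivity proportional to $\sqrt\theta$. He bounds a weighted enstrophy, provided that the conductivity is large enough and the temperature satisfies a Muckenhoupt condition. We know of no earlier unconditional regularity theorem for large three-dimensional flows of this type with no-slip walls.

Several of our tools are classical. The heat flow is known to contract the Hellinger distance $\|\sqrt\theta-\sqrt{\tilde\theta}\|_{L^2}$. The quantity bounded in Lemma 4.2 is a version of the one in Caffarelli, Kohn and Nirenberg [7]. Lemma 4.3 is in the spirit of heat kernel bounds for drifts of Kato class, as in Zhang [18]. The iteration follows the perturbation method of Campanato [8].

In the last section we apply the theorem to the model with $\eta=0$ and state what remains open.

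## 2. Preliminaries and Hypotheses

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$. The spaces $H$ and $V$ are the closures of the solenoidal test fields in $L^2$ and $H^1_0$, and $P$ is the projection onto $H$. Fields in $V$ are extended by zero. Integrals over a ball $B_r=B_r(x)$, $x\in\overline\Omega$, are taken over $B_r\cap\Omega$.

Put $e(u)=(\nabla u+\nabla u^T)/\sqrt2$ for the Newtonian law and $e(u)=\nabla u$ for the simplified one. In both cases

$$\mathbb Su:\nabla w=e(u):e(w),\qquad \|e(w)\|=\|\nabla w\|\quad(w\in V).$$

Let $H^2_N=\{\theta\in H^2:\partial_n\theta=0\}$, and define

$$\mathcal H=H\times L^2,\qquad W_0=(V\cap H^2)\times H^2_N,\qquad W(0,T)=W^{1,16}(0,T;\mathcal H)\cap L^{16}(0,T;W_0).$$

The trace space $W_{tr}=(\mathcal H,W_0)_{15/16,16}$ satisfies $W_0\subset W_{tr}\subset W^{1,4}$, with compact embeddings. A *strong solution* is a solution $(u,\theta)\in W(0,T)$ with $\theta>0$ on $\overline Q$.

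We first recall the local theory.

PROPOSITION 2.1. *Let $\nu\in C^\infty(0,\infty)$ be positive, $g\in L^\infty(\Omega)$, $h,f\in H^1(0,T;L^2)$ and $(u_0,\theta_0)\in W_{tr}$ with $\min\theta_0>0$. Then (1.1) has a unique maximal strong solution, with life span $T^*$, and the following hold.*

*(i) On compact subintervals of $(0,T^*)$, we have $(u_t,\theta_t)\in H^1(\mathcal H)\cap L^2(W_0)$.*

*(ii) Suppose the data are bounded in $W_0$, $\theta_0$ is bounded away from zero, and $h,f$ are bounded in $H^1(0,T;L^2)$. Then the solutions exist on a common interval and are bounded in $W$ there. In particular, a solution can be continued as long as it stays bounded in $H^2$ and $\theta$ stays away from zero.*

*(iii) The system linearized at a strong solution has maximal $L^q(\mathcal H)$-regularity for $q=2$ and $q=16$.*

*The same holds if the convective terms are deleted.*

This is an instance of the theory of quasilinear parabolic equations in [15, Chapter 5]. Let us verify its assumptions. For positive $\theta\in W^{1,4}$,

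$$\|u\|_{H^2}\le C\|P\operatorname{div}(\nu(\theta)\mathbb Su)\|\qquad(u\in V\cap H^2),\tag{2.1}$$

where $C$ depends on $\|\theta\|_{W^{1,4}}$ and $\min\theta$; compare Abels [1]. To see this, divide the equation by $\nu$ and apply the Stokes estimate to $(u,p/\nu)$. The error $\|\nabla\nu\|_4(\|\nabla u\|_4+\|p\|_4)$ is absorbed by interpolation.

By the continuity method, the principal part of (1.1) is therefore self-adjoint and nonnegative with domain $W_0$, so it has maximal regularity. This operator and the remaining terms depend smoothly on $(u,\theta)\in W^{1,4}$.

In the system linearized in a direction $U$, the lower order terms are bounded in $L^2$ by $C\|U\|_{W^{1,4}}+C\|u\|_{H^2}\|U\|_\infty$. They are small perturbations on short time intervals, so (iii) follows from [14]. The same estimate, applied to difference quotients in time, gives (i).

Next, let $\Gamma_t=e^{kt\Delta}$ be the Neumann heat semigroup. For $\varphi>0$, put $I(\varphi)=\int_\Omega|\nabla\varphi|^2/\varphi$. The functional $I$ is convex and homogeneous of degree one, hence subadditive.

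PROPOSITION 2.2. *For $0<t\le1$, the kernel of $\Gamma_t$ is nonnegative and bounded by $Ct^{-3/2}\exp(-|x-x'|^2/(Ct))$. Moreover, $I(\Gamma_t\varphi)\le Ct^{-1}\|\varphi\|_1$ for $\varphi\ge0$.*

The first statement is in Davies [9, Chapter 3]. For the second, positive solutions of the Neumann heat equation satisfy $|\nabla z|^2/z\le C_1z_t+C_2z/t$ for $t\le1$. This is the inequality of Li and Yau [12], proved for nonconvex boundaries by Wang [17]. It remains to integrate it over $\Omega$.

We also need three elementary facts.

PROPOSITION 2.3. *(a) For $u\in V$, $R>0$ and almost every $x$,*
$$|u(x)|\le CR^{-3/2}\|u\|+C\int_{B_R(x)}\frac{|e(u)(x')|}{|x-x'|^2}\,dx'.$$

*(b) For $x\in\overline\Omega$ and $0<r\le1$, there is a smooth $\zeta\ge0$, supported in $B_{Cr}(x)$, such that $\zeta=1$ on $B_r(x)\cap\Omega$, $\partial_n\zeta=0$, and $|\nabla^j\zeta|\le Cr^{-j}$ for $j\le2$.*

*(c) There are finitely many smooth vector fields $X_j$ on $\overline\Omega$, tangent to $\partial\Omega$, with the following property. If $\|w\|_*^2=\|w\|^2+\sum_j\|X_jw\|^2$, then for $0<\varepsilon<1$,*
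$$\int_{B_r}|w|^2\le C_\varepsilon r^{2-\varepsilon}\|w\|_*^2,\qquad \int_\Omega|w|^2|\psi|\le C\|w\|_*^2\|\psi\|_{W^{1,6/5}} .$$

*Proof.* For (a), test the identity $\Delta u=\operatorname{div}\mathbb Su$ in $\mathbb R^3$ with the Newtonian kernel cut off at distance $R$.

For (b), use boundary normal coordinates near $\partial\Omega$. Multiply a tangential cutoff by a function of the distance that is constant near zero.

For (c), cover $\overline\Omega$ by coordinate cubes and half-cubes, with the boundary at $\xi_3=0$. Take the fields $\partial_{\xi_1}$ and $\partial_{\xi_2}$, cut off outside slightly larger cubes. The two-dimensional Sobolev inequality bounds $|w|^2$ in $L^1_{\xi_3}L^q_{\xi_1,\xi_2}$ by $C_q\|w\|_*^2$, for every $q<\infty$. The slices of $B_r$ have area $O(r^2)$, and the traces of $\psi$ on slices are bounded in $L^{6/5}$. Both inequalities now follow from Hölder's inequality. □

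### 2.1. Technical Hypotheses

The following assumptions hold in the rest of the paper.

- $(H_1)$ $\Omega\subset\mathbb R^3$ is a bounded domain of class $C^\infty$.
- $(H_2)$ $k>0$, $\eta>0$ and $\alpha\ge0$ are constants, and $g\in L^\infty(\Omega)$.
- $(H_3)$ $\nu\in C^\infty(0,\infty)$ is positive, and $0\le\theta\nu'(\theta)\le\nu(\theta)/2$.
- $(H_4)$ $\nu(\theta)\ge\nu_0\theta^\beta$ for $\theta\ge1$, where $\nu_0>0$ and $1/3<\beta\le1/2$.
- $(H_5)$ $(u_0,\theta_0)\in W_0$ and $\min\theta_0>0$.
- $(H_6)$ $h,f\in H^1(0,T;L^2(\Omega))$ and $f\ge0$.

We put $\kappa=3\beta-1\in(0,1/2]$.

## 3. Setting of the Problem and the System without Convection

Replace $\theta$, $\nu$, $f$, $g$ by $\theta/\eta$, $\nu(\eta\,\cdot)$, $f/\eta$, $\alpha\eta g$. In Sections 3 and 4 we may thus assume $\eta=\alpha=1$. Define

$$s=\sqrt\theta,\quad y=(u,s),\quad e=e(u),\quad m=\nu(\theta)|e|^2,\quad D=\int_\Omega m,\quad E=D+I(\theta).$$

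In operational form, (1.1) reads

$$y_t+Ay=F,\tag{3.1}$$

where

$$Ay=\Big(-P\operatorname{div}(\nu(\theta)\mathbb Su),\ -\frac{k\Delta\theta+m}{2s}\Big),$$
$$F=\Big(P(\theta g+h-u\cdot\nabla u),\ \frac f{2s}-u\cdot\nabla s-\frac s2\,g\cdot u\Big).$$

Hypothesis $(H_3)$ says that $\nu$ is nondecreasing and $\nu/s$ is nonincreasing. Together with $(H_4)$, it shows that

$$\vartheta(\theta)=\int_0^\theta\frac{d\xi}{\nu(\xi)}\quad\text{is concave, and}\quad \frac\theta{\nu(\theta)}\le\vartheta(\theta)\le C(1+\theta^{1-\beta}).\tag{3.2}$$

Let $b=\theta\nu'/\nu\in[0,\frac12]$. For matrices $Z,Y$, put

$$\mathcal Q(Z,Y)=(\tfrac12+b)|Z|^2+(\tfrac12-b)|Z-Y|^2\ge\tfrac12|Z|^2 .$$

Let $\partial$ be any directional derivative, and set $\phi=\partial\theta/\theta$, $Z=\partial e$ and $Y=\phi e/2$. For any function $\psi$,

$$\partial(\nu e)=\nu(Z+2bY),\qquad \partial\Big(\frac\psi{2s}\Big)\partial s=\frac14\phi\,\partial\psi-\frac18\phi^2\psi.\tag{3.3}$$

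Taking $\psi=m$ gives the basic identity

$$\partial(\nu e):\partial e-\partial\Big(\frac m{2s}\Big)\partial s=\nu\,\mathcal Q(Z,Y).\tag{3.4}$$

Our first lemma expresses the monotonicity of $A$.

LEMMA 3.1. *For two pairs $(e,s)$ and $(\tilde e,\tilde s)$ with $s,\tilde s>0$, put*
$$\mathcal M=(\nu e-\tilde\nu\tilde e):(e-\tilde e)-\Big(\frac m{2s}-\frac{\tilde m}{2\tilde s}\Big)(s-\tilde s).$$
*Then*
$$\mathcal M\ge\tfrac14\max(\nu,\tilde\nu)|e-\tilde e|^2,\qquad m\tilde s/s\le C(m+\tilde m+\mathcal M).\tag{3.5}$$
*If $\theta,\tilde\theta\in H^2_N$ are positive on $\overline\Omega$ and $c>0$, then*
$$\int_\Omega(s-c\tilde s)_+\Big(\frac{\Delta\theta}s-c\frac{\Delta\tilde\theta}{\tilde s}\Big)\le0 .\tag{3.6}$$

*Proof.* For the first inequality, we may suppose $s\ge\tilde s$. Integrate (3.4) along the segment from $(\tilde e,\tilde s)$ to $(e,s)$. At the parameter $\lambda\in[0,1]$, the second component is at least $\lambda s$, so the viscosity is at least $\lambda\nu$. This gives the factor $\frac14$.

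For the second inequality, expand
$$\mathcal M=\frac{m+\tilde m}2+\frac{m\tilde s}{2s}+\frac{\tilde ms}{2\tilde s}-(\nu+\tilde\nu)\,e:\tilde e .$$
By the first inequality, the last term is bounded by $C(m+\tilde m+\mathcal M)$.

For (3.6), we reduce to $c=1$ by scaling $\tilde\theta$. With $\rho=s/\tilde s$, an integration by parts shows that the integral equals $-2\int_{\{\rho>1\}}\tilde\theta|\nabla\rho|^2/\rho$. □

In the rest of this section we consider states with $\theta\ge\theta_->0$ and $\|y\|\le R_0$. Constants may depend on $\theta_-$ and $R_0$. The essential point of the next lemma is that the exponent in (3.8) is less than one.

LEMMA 3.2. *Let $(u,\theta)\in W_0$ and $a=2+\|Ay\|$. For every $\varepsilon>0$,*
$$E\le C_\varepsilon a^{1+\varepsilon},\qquad\|\theta\|_\infty\le C_\varepsilon a^{3/2+\varepsilon}.\tag{3.7}$$
*There is $\delta\in(0,1/8]$, depending only on $\beta$, such that*
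$$\|u\|_\infty^2\le Ca^{1-4\delta}.\tag{3.8}$$
*Moreover, $\|(u,\theta)\|_{H^2}$ is bounded in terms of $a$.*

*Proof.* By density we may assume that $(u,\theta)$ is smooth. Write $Ay=(A_1y,\sigma)$, so that
$$-k\Delta\theta=m+2s\sigma.\tag{3.9}$$
Let $0<\varepsilon<1/6$, $M=2+\|\theta\|_\infty$ and $a_1=a+M^{2/3}$.

*Step 1: first derivatives.* We have $D=(A_1y,u)\le Ca$. Testing (3.9) with $\log\theta$ gives $I(\theta)\le CM^\varepsilon a$. Since $c\le\nu\le CM^{1/2}$, it follows that
$$\int_\Omega\nu(|\nabla u|^2+|u|^2)+\|\nu e\|^2+I(\theta)\le CM^{1/2}a\le CM^{-\varepsilon}a_1^2.\tag{3.10}$$

*Step 2: tangential derivatives.* Let $X$ be one of the fields of Proposition 2.3(c). Integration by parts along $X$ produces no boundary terms. Define $\phi,Z,Y$ as above with $\partial=X$, and put
$$G=\int_\Omega\nu|Z|^2+\int_\Omega\theta|\nabla\phi|^2 .$$

From $\int\theta\phi^4=\int\phi^3X\theta=-\int\theta(3\phi^2X\phi+\phi^3\operatorname{div}X)$, we obtain
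$$\int_\Omega\theta\phi^4\le C(G+a_1^2).\tag{3.11}$$
Testing (3.9) with $\theta^{-\varepsilon}\phi^2$ and completing the square gives
$$\int_\Omega\theta^{-\varepsilon}m\phi^2\le\frac k\varepsilon\int_\Omega\theta^{1-\varepsilon}|\nabla\phi|^2+C\|\sigma\|\,\|s\phi^2\|.$$
Therefore
$$\int_\Omega\nu|Y|^2\le CM^\varepsilon(G+a_1^2).\tag{3.12}$$

Define $Lv=Xv-v\cdot\nabla X+v\operatorname{div}X$. For solenoidal $v$ this equals $\operatorname{curl}(v\times X)$, so $L$ maps smooth elements of $V$ into $V$. Also,
$$e(Lv)=Xe(v)+O(|\nabla v|+|v|).$$
Put $w=Lu$. Then $\|w\|_{H^1}\le C\|e(w)\|\le C(G^{1/2}+a_1)$.

Let $\mathcal R$ denote any quantity bounded by $Ca_1(G^{1/2}+a_1)$. By (3.10) and (3.12),
$$-(A_1y,Lw)=\int_\Omega X(\nu e):e(w)+O(\|\nu e\|\,\|w\|_{H^1})=\int_\Omega X(\nu e):Xe+\mathcal R.$$

For the conduction term, (3.3) and the Neumann condition give
$$
\begin{aligned}
-\int_\Omega X\Big(\frac{\Delta\theta}{2s}\Big)Xs&=-\frac14\int_\Omega\nabla\theta\cdot\nabla(X\phi+\phi\operatorname{div}X)-\frac14\int_\Omega\phi\nabla\theta\cdot\nabla\phi\\
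&=\frac14\int_\Omega\nabla(\theta\phi)\cdot\nabla\phi-\frac14\int_\Omega\phi\nabla\theta\cdot\nabla\phi+\mathcal R=\frac14\int_\Omega\theta|\nabla\phi|^2+\mathcal R.
\end{aligned}
$$
The errors here are bounded by $C\int|\nabla\theta|(|\nabla\phi|+|\phi|)$. Combining these relations with (3.4), we find
$$-(A_1y,Lw)+(X\sigma,Xs)=\int_\Omega\nu\mathcal Q(Z,Y)+\frac k4\int_\Omega\theta|\nabla\phi|^2+\mathcal R.$$

The left side is itself of type $\mathcal R$. Indeed, $(X\sigma,Xs)=-(\sigma,X^2s+Xs\operatorname{div}X)$, and $X^2s=s(X\phi/2+\phi^2/4)$ is controlled by (3.11). Hence $G\le Ca_1^2$. Since $X(\sqrt\nu e)=\sqrt\nu(Z+bY)$, (3.12) yields
$$\|\sqrt\nu\,e\|_*^2\le Ca_1^{2+2\varepsilon},\qquad\int_{B_r}m\le Cr^{2-\varepsilon}a_1^{2+2\varepsilon}.\tag{3.13}$$

*Step 3: the temperature.* Split the next integral at $|x-x'|=a^{1/2}/a_1$. Using $D\le Ca$ outside and (3.13) inside, we get
$$\int_\Omega\frac{m(x')}{|x-x'|}dx'\le Ca^{1/2}a_1^{1+3\varepsilon}.$$
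By (3.9), $\theta=\Gamma_{1/a}\theta+\int_0^{1/a}\Gamma_t(m+2s\sigma)\,dt$. Proposition 2.2 then gives
$$M\le Ca^{3/2}+Ca^{1/2}(a+M^{2/3})^{1+3\varepsilon}+Ca^{3/4}M^{1/2}.$$
The powers of $M$ on the right are less than one, so $M\le Ca^{3/2+O(\varepsilon)}$. Together with Step 1, this proves (3.7).

*Step 4: the velocity.* By (3.2) and (3.9), $|e|^2\le-k\Delta\vartheta(\theta)+Cs^{1-2\beta}|\sigma|$. Test this with the cutoff of Proposition 2.3(b), and use $\|s\|\le R_0$:
$$\int_{B_r}|e|^2\le CrM^{1-\beta}+Cr^{3\beta}a.$$
For $r\le a^{-6}$ we use instead $\int_{B_r}|e|^2\le Cr^{3/2}a^3$, which follows from (3.13) and (3.7). Summing over dyadic radii in Proposition 2.3(a), we obtain for $R\le1$
$$\|u\|_\infty\le C\big(R^{-3/2}+M^{(1-\beta)/2}\log a+R^{\kappa/2}a^{1/2}\big).$$
The choice $R=a^{-1/(2+3\beta)}$ gives
$$\|u\|_\infty^2\le Ca^{3/(2+3\beta)}+C_\varepsilon a^{3(1-\beta)/2+\varepsilon}.$$
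Since $\beta>1/3$, both exponents are less than one for small $\varepsilon$. This proves (3.8).

*Step 5: second derivatives.* By (3.13) and Proposition 2.3(c), the right side of (3.9) is bounded in $(W^{1,6/5})'$. Hence $\theta$ is bounded in $W^{1,6}$. Then (2.1) bounds $u$ in $H^2$, so $m$ is bounded in $L^3$. Finally, (3.9) bounds $\theta$ in $H^2$. □

We next differentiate in time. For a solution of (3.1), take $\partial=\partial_t$ in the definitions of $\phi,Z,Y$, and put
$$\mathcal B=\int_\Omega\nu\mathcal Q(Z,Y)+\frac k4\int_\Omega\theta|\nabla\phi|^2 .$$
The computation of Step 2 now has no error terms, and it gives
$$\frac12\frac d{dt}\|y_t\|^2+\mathcal B=(F_t,y_t).\tag{3.14}$$
Proposition 2.1(i) justifies this for positive times. The same applies when $F$ is replaced by $0$.

LEMMA 3.3. *Suppose that on an interval $J=[t_1-\tau,t_1]$ of positive times*
$$(F_t,y_t)\le\tfrac12\mathcal B+C_0\tau^{-1}\|y_t\|^2+\Psi,\qquad\Psi\ge0.$$
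*Then $\tau\|y_t(t_1)\|^2+D(t_1)\le CR$, where $C$ depends only on $C_0$ and $k$, and*
$$R=\int_J\big(\tau^{-1}E+\|F\|^2+\tau\Psi\big)\,dt.$$

*Proof.* Since $D'=\int(2\nu e:Z+bm\phi)$, we have
$$-(Ay,y_t)-\tfrac12D'=\int_\Omega\Big(-2\nu e:Z+(\tfrac12-b)\nu e:Y-\frac k4\nabla\theta\cdot\nabla\phi\Big).$$
The right side is bounded by $C(E\mathcal B)^{1/2}$. Testing (3.1) with $y_t$ therefore gives
$$\big|\,\|y_t\|^2-\tfrac12D'\big|\le C(E\mathcal B)^{1/2}+\tfrac12\|F\|^2+\tfrac12\|y_t\|^2.\tag{3.15}$$

Let $0\le\zeta(t)\le1$ vanish at the ends of $J$, equal one on its middle third, and satisfy $|\zeta'|\le C/\tau$. Multiply (3.15) by $\zeta^2$ and (3.14) by $\zeta^4$, and integrate:
$$\int_J\zeta^2\|y_t\|^2\le CR+C\Big(\tau R\int_J\zeta^4\mathcal B\Big)^{1/2},\qquad\tau\int_J\zeta^4\mathcal B\le CR+C\int_J\zeta^2\|y_t\|^2 .$$
Thus $\int_J\zeta^2\|y_t\|^2\le CR$. Some $t_2$ in the middle third consequently satisfies $\tau\|y_t(t_2)\|^2+D(t_2)\le CR$.

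Gronwall's inequality gives $\sup_{[t_2,t_1]}\|y_t\|^2+\int_{t_2}^{t_1}\mathcal B\le CR/\tau$. Integrating (3.15) from $t_2$ to $t_1$ then bounds $D(t_1)$. □

We can now describe the flow without convection and external fields.

LEMMA 3.4. *Take data $(u,\theta)\in W_{tr}$ with $\theta\ge\theta_-$ and $\|y\|\le R_0$. The equation $\tilde y_t+A\tilde y=0$ has a global strong solution with these data, and for $0<t\le1$,*
$$\|\tilde u(t)\|_\infty^2\le Ct^{\delta-1},\qquad\|\tilde\theta(t)\|_\infty\le Ct^{-2},\qquad\tilde D(t)\le\frac Ct\int_{t/2}^t\tilde E.\tag{3.16}$$
*The constant depends on the data only through $\theta_-$ and $R_0$.*

*Proof.* The energy $\frac12\|\tilde u\|^2+\int\tilde\theta$ is conserved, and $\tilde\theta\ge\theta_-$ by the minimum principle. By (3.14), $a(t)=2+\|A\tilde y(t)\|$ is nonincreasing. Lemma 3.2 and Proposition 2.1(ii) give global existence.

Apply Lemma 3.3 on $[t/2,t]$. This gives the last estimate in (3.16). With (3.7), it also gives
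$$a(t)^2\le Ct^{-1}a(t/2)^{1+\delta}.$$
The number $a_*=\sup_{t\le1}t^{1/(1-\delta)}a(t)$ is finite, because $a$ is monotone and integrable. It satisfies $a_*^2\le Ca_*^{1+\delta}$, so $a(t)\le Ct^{-1/(1-\delta)}$. The other two estimates follow from (3.7) and (3.8). □

## 4. Global Existence of Strong Solutions

The principal result of the paper is as follows.

THEOREM 4.1. *Assume $(H_1)$–$(H_6)$. Then (1.1) has a unique strong solution on $[0,T]$. It belongs to $C((0,T];H^2)$, and*
$$\|(u,\theta)\|_{W(0,T)}+\|1/\theta\|_{L^\infty(Q)}\le C.$$
*The constant depends only on $\Omega,T,k,\eta,\alpha,\nu$, on upper bounds for the norms of $g,u_0,\theta_0,h,f$ in the hypotheses, and on a lower bound for $\min\theta_0$.*

The proof requires four further lemmas. In this section, constants have the dependence stated in the theorem.

By Proposition 2.1(ii), the solution is bounded in $W(0,2T_1)$ for some $T_1\in(0,1)$. Fix $T'\ge2T_1$ in its interval of existence. We work on $[0,T']$, and no constant depends on $T'$. Put
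$$M=2+\sup_{[0,T']\times\Omega}\theta.$$
The energy balance $\frac d{dt}\big(\frac12\|u\|^2+\int\theta\big)=(h,u)+\int f$ gives
$$\|u(t)\|+\|\theta(t)\|_1\le C.\tag{4.1}$$

LEMMA 4.2. *If $0<\tau\le1$ and $[t-\tau,t]\subset[0,T']$, then*
$$\Big\|\int_{t-\tau}^t\Gamma_{t-t'}\big(1+|u(t')|^2\big)\,dt'\Big\|_\infty\le C\tau^{\kappa/4}.$$

*Proof.* Let $\Lambda$ be the supremum of $r^{-1-\kappa}\int_J\int_{B_r}|e|^2$ over balls with $r\le1$ and time intervals with $|J|\le r^2$. It is finite because $e\in C([0,T'];L^4)$. Balls of larger bounded radius are treated by covering.

Proposition 2.3(a) with $R=\sqrt r$, together with Young's convolution inequality, gives
$$r^{-1}\|u\|_{L^3(B_r)}\le Cr^{-3/4}+C\sum_\rho\rho^{-1/2}\|e\|_{L^2(B_\rho)}.$$
The sum runs over the radii $\rho=2^jr\in[2r,4\sqrt r]$. Taking norms in $L^2(J)$, we get
$$\int_J\|u\|^2_{L^3(B_r)}\,dt\le C(1+\Lambda)r^{2+\kappa/2}.\tag{4.2}$$

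By (3.2) and $f\ge0$, the function $\vartheta=\vartheta(\theta)$ satisfies
$$\vartheta_t+u\cdot\nabla\vartheta-k\Delta\vartheta\ge|e|^2-C\vartheta|u|.$$
By (4.1), it is bounded in $L^\infty(0,T';L^{1/(1-\beta)})$. Hence $\|\vartheta\|_{L^1(B_r)}\le Cr^{1+\kappa}$ and $\|\vartheta\|_{L^{3/2}(B_r)}\le Cr^\kappa$. Test the differential inequality with the cutoff of Proposition 2.3(b), and use (4.2):
$$\int_J\int_{B_r}|e|^2\le Cr^{1+\kappa}+Cr^{\kappa-1}\int_J\|u\|_{L^3(B_{Cr})}\,dt\le Cr^{1+\kappa}(1+\Lambda)^{1/2}.$$
Thus $\Lambda\le C$, and (4.2) yields $\int_J\int_{B_r}|u|^2\le Cr^{3+\kappa/2}$.

By the Gaussian bound, the times with $r^2/4\le t-t'\le r^2$ contribute at most $Cr^{\kappa/2}$ to the integral in the statement. We conclude by summing over $r=2^{-j}\sqrt\tau$. □

The next lemma removes the advection of heat. On an interval $[t_*,t_*+\tau_*]\subset[0,T']$, let $\hat\theta$ solve
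$$\hat\theta_t-k\Delta\hat\theta=m+f,\qquad\partial_n\hat\theta=0,\qquad\hat\theta(t_*)=\theta(t_*).\tag{4.3}$$
Here $m$ is the dissipation density of the actual solution.

LEMMA 4.3. *There are constants $\theta_->0$ and $\tau_0\in(0,1)$ such that $\theta\ge\theta_-$ on $[0,T']$ and, for $\tau_*\le\tau_0$,*
$$|\log(\theta/\hat\theta)|\le C\tau_*^{\kappa/8}\log M.$$

*Proof.* Let $\psi$ solve $\psi_t-k\Delta\psi=1+|u|^2$, with Neumann conditions and $\psi(t_*)=0$. Lemma 4.2 gives $0\le\psi\le C\tau_*^{\kappa/4}$.

Fix a large constant $C_0$. Put $\lambda=C_1\tau_*^{\kappa/8}$ and $n=C_0/\lambda$. We choose $C_1$ so that $2n^2\psi\le k$, and then $\tau_0$ so that $\lambda\le\frac12$. The function $\Phi=(k/n)\log(1+2n^2\psi/k)$ satisfies
$$\Phi_t-k\Delta\Phi\ge\frac{C_0}\lambda\big(1+|u|^2+|\nabla\Phi|^2\big),\qquad0\le\Phi\le C\lambda,\qquad\partial_n\Phi=0.\tag{4.4}$$

Write the temperature equation as $\mathcal L\theta=m+f$, where $\mathcal L=\partial_t-k\Delta+u\cdot\nabla+g\cdot u$. By (4.4), $\mathcal Le^{-\Phi}\le0$, so $\theta\ge e^{-\Phi}\min\theta(t_*)$. Iterating over intervals of length at most $\tau_0$ gives $\theta_-$.

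Next put $z=(1-\lambda)^{-1}\theta^{1-\lambda}M^\lambda e^\Phi$ and $\xi=\nabla\log\theta$. Then
$$\frac{z_t-k\Delta z}z=(1-\lambda)\Big(k|\xi|^2-u\cdot\xi-g\cdot u+\frac{m+f}\theta\Big)+\Phi_t-k\Delta\Phi-k|(1-\lambda)\xi+\nabla\Phi|^2 .$$
The coefficient of $|\xi|^2$ is $k\lambda(1-\lambda)$. By Young's inequality and (4.4), the right side is at least $(1-\lambda)(m+f)/\theta$ if $C_0$ is large.

Since $(1-\lambda)z\ge\theta$, the function $z$ is a supersolution of (4.3). Thus $\hat\theta\le z$, and in particular $\hat\theta\le C_2M$.

Finally put $\hat z=(1-\lambda)^{-1}\hat\theta^{1-\lambda}(C_2M)^\lambda e^\Phi$. The same computation gives $\mathcal L\hat z\ge m+f$; the additional term $u\cdot\nabla\Phi$ is absorbed by (4.4). Hence $\theta\le\hat z$. Since $\theta,\hat\theta\ge\theta_-$, the two comparisons prove the lemma. □

We measure the concentration of dissipation in time by
$$N(\tau)=1+\sup\Big\{\frac1\tau\int_JD\,dt:\ J\subset[0,T']\text{ an interval},\ |J|=\tau\Big\}.$$
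We also put $K=1+\sup_{[0,T']}\|\theta\|_{6/5}^2$.

LEMMA 4.4. *There is $\lambda_0\in(0,\frac12)$ with the following property. If $\tau\le\tau_*\le\min(\tau_0,T_1)$ and*
$$\tau_*^{\kappa/8}\log M+\tau_*^\delta\le\lambda\le\lambda_0,\tag{4.5}$$
*then*
$$N(\lambda\tau)\le C\log(2/\tau)\,\big(N(\tau)+K\big)+C\tau_*^{-1}+CK\lambda^{-1}.\tag{4.6}$$

*Proof.* Let $J=[t_1-\lambda\tau,t_1]$. Since $D$ is bounded on $[0,T_1]$, we may assume $t_1\ge T_1$. Put
$$t_0=t_1-\tau,\qquad J_0=[t_0,t_1],\qquad t_*=t_1-\tau_*.$$
Define $\hat\theta$ by (4.3), and write $\hat s=\hat\theta^{1/2}$ and $\hat\nu=\nu(\hat\theta)$. By Lemma 4.3 and $(H_3)$,
$$\nu(\theta)=c(t,x)\,\hat\nu,\qquad|c-1|\le C\lambda\le\tfrac16 .$$

Let $\tilde y$ be the solution of Lemma 3.4 that starts from $(u,\hat s)$ at time $t_0$. These data have bounded energy and temperature at least $\theta_-$. Let $\mathcal M$ be the expression of Lemma 3.1 for the pairs $(e,\hat s)$ and $(\tilde e,\tilde s)$, and put $\mathcal G=\int_\Omega\mathcal M$.

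*Step 1: comparison of the states.* Put $w=u-\tilde u$. We have $\|\nabla w\|^2\le C\mathcal G$, and
$$|(u\cdot\nabla u,w)|=|(\tilde u\cdot\nabla\tilde u,w)-(w\cdot\nabla w,\tilde u)|\le\|\tilde u\|_\infty(\|\nabla\tilde u\|+\|\nabla w\|)\|w\|.$$
By (3.5), the errors caused by $c\ne1$ are bounded by
$$C\lambda\int_\Omega\big(\hat\nu|e||e-\tilde e|+m(1+\tilde s/\hat s)\big)\le C\lambda(D+\tilde D+\mathcal G).$$
The external terms satisfy $|(\theta g+h,w)|\le CK^{1/2}\|\nabla w\|$ and $\int f(\hat s-\tilde s)/\hat s\le C$.

Subtract the two systems and test with $(w,\hat s-\tilde s)$. The conduction terms have a favorable sign, by (3.6) used in both orders. For small $\lambda_0$ we obtain
$$\frac d{dt}\big(\|w\|^2+\|\hat s-\tilde s\|^2\big)+\mathcal G\le C\lambda(D+\tilde D)+C\lambda^{-1}\|\tilde u\|_\infty^2\|w\|^2+CK.$$
By (3.16) and (4.5), $\lambda^{-1}\int_{J_0}\|\tilde u\|_\infty^2\le C$. Gronwall's inequality gives
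$$\int_{J_0}\mathcal G\le C\lambda\int_{J_0}(D+\tilde D)+C\tau K.\tag{4.7}$$

*Step 2: comparison of the dissipations.* On $\{\hat s>2\tilde s\}$ we have $\tilde\nu/\tilde s\ge\hat\nu/\hat s$. Hence (3.6) gives
$$\frac d{dt}\|(\hat s-2\tilde s)_+\|^2\le\int_\Omega(\hat s-2\tilde s)_+\frac{\hat\nu}{\hat s}\big(c|e|^2-2|\tilde e|^2\big)+C.$$
Since $c|e|^2-2|\tilde e|^2\le-\frac14|e|^2+6|e-\tilde e|^2$, it follows that
$$\int_{J_0}\int_{\{\hat s\ge4\tilde s\}}m\le C\int_{J_0}\mathcal G+C\tau.$$
On $\{\hat s<4\tilde s\}$ we have $\hat\nu\le4\tilde\nu$, so $m\le C(\tilde m+\mathcal M)$ there. Therefore
$$\int_JD\le C\int_J\tilde D+C\int_{J_0}\mathcal G+C\tau.\tag{4.8}$$

The same argument with $(\tilde s-2\hat s)_+$, where $f$ has the favorable sign, gives $\int_{J_0}\tilde D\le C\int_{J_0}(D+\mathcal G)$. Combining this with (4.7), and decreasing $\lambda_0$ if necessary, we get
$$\int_{J_0}\tilde D\le C\tau(N(\tau)+K),\qquad\int_{J_0}\mathcal G\le C\tau(\lambda N(\tau)+K).\tag{4.9}$$

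*Step 3: the comparison flow on $J$.* Put $J_1=[t_0+\tau/4,t_1]$. By (3.16),
$$\sup_J\tilde D\le\frac C\tau\int_{J_1}\big(\tilde D+I(\tilde\theta)\big).\tag{4.10}$$
Write $\tilde\theta=\theta_1+\theta_2$, where $\theta_1(t)=\Gamma_{t-t_0}\hat\theta(t_0)\ge\theta_-$. Then $\theta_2\ge0$ solves the heat equation with source $\tilde m$ and zero data, and
$$I(\tilde\theta)\le2I(\theta_1)+2I(\theta_-+\theta_2).$$

By (4.3),
$$\theta_1(t)=\Gamma_{t-t_*}\theta(t_*)+\int_{t_*}^{t_0}\Gamma_{t-t'}(m+f)(t')\,dt'.$$
For $t\in J_1$, subadditivity and Proposition 2.2 give
$$I(\theta_1(t))\le\frac C{\tau_*}+C\int_{t_*}^{t_0}\frac{D(t')+1}{t-t'}\,dt'\le\frac C{\tau_*}+C\log(2/\tau)\,N(\tau).$$

Now test the equation of $\theta_2$ on $J_1$ with $\log(1+\theta_2/\theta_-)$. By (3.16), this function lies between $0$ and $C\log(2/\tau)$. Since $\|\theta_2(t)\|_1\le\int_{J_0}\tilde D$, we obtain
$$\int_{J_1}I(\theta_-+\theta_2)\le C\log(2/\tau)\int_{J_0}\tilde D.$$

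Insert these bounds and (4.9) into (4.10) and (4.8). Division by $\lambda\tau$ gives (4.6). □

LEMMA 4.5. *For every $\gamma\in(0,1)$, we have $\sup_{[0,T']}\|\theta\|\le C_\gamma M^{4\gamma}$.*

*Proof.* Put $\tau_*=M^{-\gamma}$ and $\lambda=\tau_*^{\rho}$, where $\rho=\min(\kappa/16,\delta/2)$. We may assume that $M$ exceeds a constant depending on $\gamma$. The conditions of Lemma 4.4 then hold.

The kinetic energy estimate gives $\int_0^{T'}D\le CK$, so $N(\tau_*)\le CKM^\gamma$. Apply (4.6) $n$ times, where $n=\lceil1/(\gamma\rho)\rceil$ is independent of $M$. With $\tau=\lambda^n\tau_*\le1/M$, we find
$$N(\tau)\le C_\gamma(\log M)^nKM^\gamma.$$

For $t\ge T_1$, define $\hat\theta$ with $t_*=t-\tau_*$. By Lemma 4.3, $\theta(t)\le C\hat\theta(t)\le CM$. Split Duhamel's formula for $\hat\theta(t)$ at the time $t-\tau$.

By Proposition 2.2, the earlier part has $L^2$ norm at most
$$C\tau_*^{-3/4}+C\int_{t_*}^{t-\tau}(t-t')^{-3/4}(D(t')+1)\,dt'\le CM^\gamma+CN(\tau).$$
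The later part is bounded by $CM$ and has $L^1$ norm at most $C\tau N(\tau)$. Its $L^2$ norm is therefore at most $CN(\tau)^{1/2}$.

Put $\Sigma=1+\sup\|\theta\|$. Interpolation with (4.1) gives $K\le C\Sigma^{2/3}$. Thus
$$\Sigma\le C_\gamma(\log M)^nM^\gamma\Sigma^{2/3},$$
and the lemma follows. □

### 4.1. Proof of Theorem 4.1

Put $a(t)=2+\|Ay(t)\|$. By Lemma 3.2 with $\varepsilon=\delta$,
$$\|F\|\le C(1+\|u\|_\infty)(1+E^{1/2})+C\|\theta\|_\infty^{1/2}\le Ca^{1-\delta}.\tag{4.11}$$
Hence (3.1) implies $a\le C(1+\|y_t\|)$.

Write $y_t=(w,\sigma)$ and $\phi=\theta_t/\theta$. Differentiating $F$ and integrating by parts gives
$$
\begin{aligned}
(F_t,y_t)=\int_\Omega\Big(&(w\cdot\nabla w)\cdot u+\tfrac14\theta\,w\cdot\nabla\phi+\tfrac32s\sigma\,g\cdot w-\tfrac12\sigma^2g\cdot u\\
&+h_t\cdot w+\frac{f_t\sigma}{2s}-\frac{f\sigma^2}{2\theta}\Big).
\end{aligned}
$$
We have $\int\theta|w|^2\le C\|\theta\|\,\|w\|^{1/2}\|\nabla w\|^{3/2}$. Young's inequality therefore gives
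$$(F_t,y_t)\le\tfrac12\mathcal B+C\big(1+\|u\|_\infty^2+\|\theta\|^4\big)\|y_t\|^2+\|h_t\|^2+\|f_t\|^2.\tag{4.12}$$

On $[0,2T_1]$ the coefficient in (4.12) is bounded. Also, $\|y_t\|\le C$ at some time in $(0,T_1)$. By (3.14), $a\le C$ on $[T_1,2T_1]$.

Let $\Lambda=\max_{[T_1,T']}a=a(t_1)$. We may assume that $t_1\ge2T_1$ and that $\tau=\Lambda^{2\delta-1}\le T_1$, since otherwise $\Lambda$ is already bounded.

By (3.7), $M\le C\Lambda^2$. Lemma 4.5 with $\gamma=1/64$ gives $\|\theta\|^4\le C\Lambda^{1/2}$. Together with (3.8), this bounds the coefficient in (4.12) by $C/\tau$ on $[t_1-\tau,t_1]$. Lemma 3.3, (3.7) and (4.11) now yield
$$\|y_t(t_1)\|^2\le C\big(\tau^{-1}\Lambda^{1+\delta}+\Lambda^{2-2\delta}+1\big)\le C\Lambda^{2-\delta}.$$
Consequently $\Lambda\le C\Lambda^{1-\delta/2}$, that is, $\Lambda\le C$.

By Lemma 3.2, the solution is bounded in $H^2$ on $[T_1,T']$, independently of $T'$. By Lemma 4.3, $\theta\ge\theta_-$. Proposition 2.1 shows that the solution is unique, exists on $[0,T]$ and satisfies the stated bound. Continuity in $H^2$ up to $t=T$ follows from Proposition 2.1(i), after extending $h$ and $f$ as constants in time beyond $T$. □

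## 5. Optimal Solutions and Minimum Principle

We return to the original parameters and replace $f$ by $f+v$ in (1.1). Let the set $\mathcal U$ of admissible controls be nonempty, closed, convex and bounded in $H^1(0,T;L^2(\Omega))$, with $f+v\ge0$ for all $v\in\mathcal U$. Its size is arbitrary, and the controls may be required to vanish outside a subdomain.

In (1.2), let $\alpha_1,\alpha_2\ge0$ and $\mu>0$. The sets $\omega_u,\omega_\theta\subset\Omega$ are measurable, and the targets $u_d,\theta_d$ are square integrable.

THEOREM 5.1. *Assume $(H_1)$–$(H_6)$. Then $\mathcal J$ attains its minimum on $\mathcal U$. For every minimizer $v$, with state $(u,\theta)$, there is a unique solution by transposition $(q,\zeta)\in L^2(0,T;\mathcal H)$ of*

$$
\begin{cases}
-q_t-\operatorname{div}\big(\nu(\theta)(\mathbb Sq-2\eta\zeta\,\mathbb Su)\big)-u\cdot\nabla q+\sum_jq_j\nabla u_j\\
\qquad+\zeta(\nabla\theta+\eta\alpha\theta g)+\nabla\pi=\alpha_1(u-u_d)\chi_{\omega_u},\qquad\operatorname{div}q=0,\\
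-\zeta_t-k\Delta\zeta-u\cdot\nabla\zeta+\nu'(\theta)\,\mathbb Su:(\nabla q-\eta\zeta\nabla u)\\
\qquad-\alpha g\cdot(q-\eta\zeta u)=\alpha_2(\theta-\theta_d)\chi_{\omega_\theta},\\
q=0,\ \ \partial_n\zeta=0\ \text{ on }(0,T)\times\partial\Omega,\qquad q(T)=0,\ \ \zeta(T)=0 .
\end{cases}\tag{5.1}
$$

*Moreover,*
$$\int_Q(\zeta+\mu v)(\bar v-v)\ge0\qquad\text{for all }\bar v\in\mathcal U.\tag{5.2}$$

*Proof.* By Theorem 4.1, the states of a minimizing sequence are bounded in $W(0,T)$, and their temperatures are bounded away from zero. A subsequence converges weakly in $W(0,T)$ and strongly in $C([0,T];W^{1,4})$, while the controls converge weakly to an element of $\mathcal U$. We can therefore pass to the limit in every term of (1.1). Lower semicontinuity gives a minimizer.

For $\Psi\in L^2(0,T;\mathcal H)$, let $(w,\psi)$ solve the linearized system with source $\Psi$ and zero data. By Proposition 2.1(iii), the functional
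$$\Psi\mapsto\alpha_1\int_0^T\!\!\int_{\omega_u}(u-u_d)\cdot w+\alpha_2\int_0^T\!\!\int_{\omega_\theta}(\theta-\theta_d)\psi$$
is bounded. Its Riesz representative $(q,\zeta)$ is, by definition, the solution by transposition of (5.1).

Proposition 2.1(iii) and the implicit function theorem show that the state is a $C^1$ function of the control near $v$ in $L^{16}(0,T;L^2)$. Taking $\Psi=(0,\bar v-v)$, we see that the left side of (5.2) is the derivative of $\mathcal J$ in the direction $\bar v-v$. It is nonnegative because $\mathcal U$ is convex and $v$ is optimal. □

## 6. Extensions and Remarks

Since $\eta$ may be arbitrarily small, Theorem 4.1 also has a consequence for the model without frictional heating. An arbitrarily small total amount of heating and cooling is enough to keep its flow regular.

COROLLARY 6.1. *Assume $(H_1)$–$(H_6)$, except that $\eta=0$, and suppose that $\inf\nu>0$. For every $\varepsilon>0$ there is $v\in C([0,T];L^2)$ with $\|v\|_{L^1(Q)}\le\varepsilon$ such that (1.1), with source $f+v$, has a strong solution on $[0,T]$.*

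*Proof.* Let $(u,\theta)$ be the solution given by Theorem 4.1 for a parameter $\eta\in(0,1]$, and put
$$v=\eta\big(\nu(\theta)|e|^2-\alpha\theta g\cdot u\big).$$
It suffices to show that $\|v\|_{L^1(Q)}\le C\eta$, with $C$ independent of $\eta$.

The energy balance gives $\eta\|u\|^2+\|\theta\|_1\le C$. Put $z=\theta^{3/8}$ and test the temperature equation with $\theta^{-1/4}$:
$$\int_0^T\|\nabla z\|^2\le C+C\eta\int_0^T\|u\|\,\|z\|_4^2\le C+C\int_0^T\|z\|_{H^1}^{3/2}.$$
Hence $\int_0^T\|\theta\|_{9/4}^{3/4}\le C$. Since $\|\theta\|_{6/5}^2\le C\|\theta\|_{9/4}^{3/5}$, the temperature is bounded in $L^2(0,T;L^{6/5})$. The kinetic energy estimate then bounds $\int_Q\nu|e|^2$, and also $\int_Q\theta|u|$. □

Hypotheses $(H_3)$ and $(H_4)$ hold for $\nu=c_0+c_1\theta^\beta$ with $c_0\ge0$, $c_1>0$ and $1/3<\beta\le1/2$. When $\alpha=0$, the origin of the temperature can be shifted. Sutherland's law for gases, $\nu=c\,\theta^{3/2}/(\theta+\theta_S)$, satisfies $(\theta-2\theta_S)\nu'\le\nu/2$. It is therefore covered when $\alpha=0$ and $\min\theta_0>2\theta_S$.

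The two restrictions in (1.3) have different roles. The bound $1/2$ makes $\mathcal Q$ nonnegative. The bound $1/3$ makes (3.8) and Lemma 4.2 subcritical. We do not claim that either is optimal.

Bounded viscosities, such as those of [3], are not covered. For constant $\nu$ and $\alpha=0$, the velocity solves the forced Navier–Stokes equations, for which blow-up has recently been reported; see [11] and the references there.

We also leave open the cases of a prescribed wall temperature and of a temperature-dependent conductivity. The first requires new estimates near the wall, where heat is lost. In the second, the computation leading to (3.6) no longer gives a sign.
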